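\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of a Corrected Closed-Loop Theorem for Robust Koopman MPC with Time Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koopman lifting allows a nonlinear time delayed system to be regulated by linear tube-based model predictive control (MPC). Zhang, Yao, Xu, You and Hu recently stated a theorem on the recursive feasibility and convergence of such a controller. This article proves a corrected form of that theorem, for a fixed convex invariant tube and a convex invariant terminal set. The optimal prediction is a point of least seminorm in a convex set that contains the shift of the previous prediction. The Pythagorean inequality then makes the optimal cost decay exponentially, without Lyapunov--Krasovskii theory or detectability. Two corrections are shown to be unavoidable. The limit set of the input must be changed, and convergence of the nominal lifted state needs a further condition. We prove this convergence when zero cost forces a zero nominal state, and also, under a tie-breaking rule, when the constraints are polyhedral.
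\end{abstract}

\section{Introduction}
A finite Koopman model predicts a nonlinear system by a linear recursion in a lifted space, and so leads to a linear MPC problem~\cite{korda}. The modeling error can be handled by the tube method of Mayne, Seron and Rakovi\'c~\cite{mayne2005}, in which the initial nominal state is optimized together with the inputs. This was done for delay-free systems in~\cite{zhang2022} and for time delayed systems in~\cite{source}. Our subject is the main closed-loop result of the latter work, \cite[Theorem~1]{source}. It asserts recursive feasibility, convergence of the nominal variables to the origin, and convergence of the real variables to the tube.

The difficulty is that the stage cost sees the nominal lifted state $\hat s$ only through the output $\hat x=C\hat s$. The usual proofs need more. In~\cite{mayne2005,dejong} the state weight is positive definite and the optimal cost is bounded from both sides. In~\cite{grimm,kohler} a semidefinite cost is treated by adding a storage function supplied by a detectability assumption, and in~\cite{zhang2022} the lifted model is assumed observable. The proof in~\cite{source} checks that the terminal cost is a Lyapunov--Krasovskii functional, obtains $\hat x_k\to0$ from the decrease of the optimal cost, and infers $\hat s_k\to0$ because the lifting $\Psi$ fixes the origin. The last inference is not valid, since the decision variable $\hat s_k$ need not equal $\Psi(\hat x_k)$.

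This article makes two contributions. (i) We replace the Lyapunov analysis by one projection inequality, which shows that the whole optimal cost tends to zero exponentially. All the limits are read off from this fact. No storage function, observability test or inverse of $\Psi$ is needed. (ii) We determine how the statement has to be corrected. The input converges to $K\mathcal Z_s\oplus K_d\mathcal Z_s$, and in general not to the set $K\mathcal Z_s$ given in~\cite{source}. The lifted states converge as claimed if zero cost forces $\hat s=0$. When the origin is interior to the tube and to the nominal state constraint, this condition is also necessary for convergence under every choice of minimizers. For polyhedral constraints a tie-breaking rule can replace it, whereas for general convex constraints no rule can. The further results of~\cite{source}, on the disturbance-free case and on online set updates, are not treated here.

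The ingredients are classical. The shifted candidate and the passage from nominal to real variables are those of~\cite{mayne2000,mayne2005,source}, so the simplification lies in the convergence step. Bounding a squared displacement by a loss of squared norm is the standard device for products of projections~\cite{halperin}. The view of an MPC loop as a stable linear system driven by vanishing corrections appears in~\cite{chisci}.

Section~\ref{sec:problem} gives the model, and Section~\ref{sec:mpc} the controller and the proof. Section~\ref{sec:corrections} justifies the corrections, and Section~\ref{sec:con} draws conclusions.

\textbf{Notation:} We write $\|x\|$ for the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $\mathbb N_a^b=\{a,\dots,b\}$. The symbols $\oplus$ and $\ominus$ stand for the Minkowski sum and the Pontryagin difference. For a set $\mathcal Z$, $x_k\to\mathcal Z$ means that the distance from $x_k$ to $\mathcal Z$ tends to zero.

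\section{Control problem and preliminaries}\label{sec:problem}
This section recalls the plant and the lifted model of~\cite{source}, keeping only the hypotheses that we use.

\subsection{Control problem formulation}
The plant is
\begin{equation}\label{eq:plant}
x^+=f(x,x_{-\tau},u)+w_o,
\end{equation}
with a known delay $\tau\ge1$, constraints $x\in\mathcal X\subset\mathbb R^n$ and $u\in\mathcal U\subset\mathbb R^m$, and a disturbance $w_o\in\mathcal W_o$. These three sets are convex compact neighborhoods of the origin. The map $f$ is continuous on $\mathcal X^2\times\mathcal U$, and $f(0,0,0)=0$. The state and input are to be regulated to the origin, with weights $Q,R\succ0$.

\subsection{Koopman model for time delayed systems}
\begin{assumption}[Lifted function]\label{as:lift}
The components of $\Psi:\mathbb R^n\to\mathbb R^{n_\psi}$ are linearly independent on $\mathcal X$, and $\Psi(0)=0$.
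\end{assumption}
With $s=\Psi(x)$, the plant is represented by the uncertain model
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
s^+&=As+A_ds_{-\tau}+Bu+\bar w,&\bar w&\in\bar{\mathcal W},\\
x&=Cs+v,&v&\in\mathcal V.
\end{aligned}\right.
\end{equation}
The convex sets $\bar{\mathcal W}$ and $\mathcal V$ contain the origin and the modeling errors. For $\bar{\mathcal W}$ this means that
\begin{equation}\label{eq:residual}
\begin{split}
&\Psi(f(x,y,u)+w_o)\\
&\qquad-A\Psi(x)-A_d\Psi(y)-Bu\in\bar{\mathcal W}
\end{split}
\end{equation}
for all $x,y\in\mathcal X$, $u\in\mathcal U$ and $w_o\in\mathcal W_o$.

\section{Robust Koopman MPC for time delayed systems}\label{sec:mpc}
We first describe the controller of~\cite{source} in a form adapted to the time shift, and then prove its closed-loop properties.

\subsection{Controller design}
Fix a horizon $N\ge1$ and gains $K,K_d$, and put $F=A+BK$, $F_d=A_d+BK_d$. The design uses a tube $\mathcal Z_s$, nominal constraint sets $\mathcal S$ and $\hat{\mathcal U}$, a terminal set $\mathcal S_f$, and terminal weights $P,S\succ0$.

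\begin{assumption}[Design]\label{as:design}
The sets $\mathcal Z_s$, $\mathcal S$, $\hat{\mathcal U}$, $\mathcal S_f$ are nonempty, closed and convex. The sets $\mathcal Z_s$ and $\hat{\mathcal U}$ are bounded, and
\begin{gather}
F\mathcal Z_s\oplus F_d\mathcal Z_s\oplus\bar{\mathcal W}\subseteq\mathcal Z_s,\label{eq:rpi}\\
\begin{gathered}
F\mathcal S_f\oplus F_d\mathcal S_f\subseteq\mathcal S_f\subseteq\mathcal S,\\
K\mathcal S_f\oplus K_d\mathcal S_f\subseteq\hat{\mathcal U}.
\end{gathered}\label{eq:terminal}
\end{gather}
Moreover, for all $a,b\in\mathbb R^{n_\psi}$,
\begin{equation}\label{eq:lmi}
\begin{split}
&\|Fa+F_db\|_P^2-\|a\|_P^2+\|a\|_S^2-\|b\|_S^2\\
&\qquad+\|Ca\|_Q^2+\|Ka+K_db\|_R^2\le0.
\end{split}
\end{equation}
\end{assumption}
We write
\[
\mathcal Z_x=C\mathcal Z_s\oplus\mathcal V,\qquad
\mathcal Z_u=K\mathcal Z_s\oplus K_d\mathcal Z_s .
\]

\begin{remark}
Inequality~\eqref{eq:lmi} is the condition $\Pi(P,S)\preceq0$ of~\cite{source}. Inclusions~\eqref{eq:rpi} and~\eqref{eq:terminal} spell out its requirement that $\mathcal Z_s$ be robustly invariant and $\mathcal S_f$ invariant under the constraints. They are printed there in terms of $F+F_d$, but the current and delayed states vary independently, so invariance takes the form above~\cite{laraba}. This is also the form that the feasibility proof in~\cite{source} uses. We take $\mathcal S_f$ closed and convex, as is implicit in posing a quadratic program. The choices $\mathcal S=\{z\mid Cz\in\mathcal X\ominus\mathcal Z_x\}$ and $\hat{\mathcal U}=\mathcal U\ominus(K+K_d)\mathcal Z_s$ of~\cite{source} are covered. So is $\hat{\mathcal U}=\mathcal U\ominus\mathcal Z_u$, which guarantees $u\in\mathcal U$.
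\end{remark}

\begin{definition}[Plan]
A plan $p$ is a pair of sequences $(z_i)_{i\ge-\tau}$, $(\nu_i)_{i\ge0}$ with
\begin{align*}
z_{i+1}&=Az_i+A_dz_{i-\tau}+B\nu_i,&&i\ge0,\\
\nu_i&=Kz_i+K_dz_{i-\tau},&&i\ge N.
\end{align*}
Its shift $Tp$ is the plan $(z_{i+1})_{i\ge-\tau}$, $(\nu_{i+1})_{i\ge0}$.
\end{definition}
Plans form a finite-dimensional vector space, whose coordinates are the decision variables $z_{-\tau},\dots,z_0$ and $\nu_0,\dots,\nu_{N-1}$. The map $T$ is linear. At time $k$ the controller minimizes
\begin{equation}\label{eq:cost}
\begin{split}
V(p)={}&\sum_{i=0}^{N-1}\big(\|Cz_i\|_Q^2+\|\nu_i\|_R^2\big)\\
&+\|z_N\|_P^2+\sum_{j=1}^{\tau}\|z_{N-j}\|_S^2
\end{split}
\end{equation}
over the set $\mathcal P_k$ of plans satisfying
\begin{subequations}\label{eq:con}
\begin{align}
&z_{i-\tau}\in\mathcal S,\ \ \nu_i\in\hat{\mathcal U},\ \ z_{N-\tau+i}\in\mathcal S_f,\quad i\ge0,\label{eq:con-a}\\
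&s_{k-j}-z_{-j}\in\mathcal Z_s,\quad j\in\mathbb N_0^\tau.\label{eq:con-b}
\end{align}
\end{subequations}
By~\eqref{eq:terminal}, the constraints beyond the horizon are redundant, so this is the finite problem of~\cite{source}. The set $\mathcal P_k$ is convex and compact. If it is nonempty, let $p_k$ be any minimizer, let $\hat s_k$ and $\hat u_k$ be its entries $z_0$ and $\nu_0$, and put $\hat x_k=C\hat s_k$ and $V_k^*=V(p_k)$. The applied input, in terms of the entries of $p_k$, is
\begin{equation}\label{eq:input}
u_k=\nu_0+K(s_k-z_0)+K_d(s_{k-\tau}-z_{-\tau}).
\end{equation}
Let $\mathbb S_N$ be the set of histories $(z_{-\tau},\dots,z_0)$ of plans satisfying~\eqref{eq:con-a}. Then $\mathcal P_0\ne\varnothing$ exactly when $(s_{-\tau},\dots,s_0)\in\mathbb S_N\oplus\mathcal Z_s^{\tau+1}$.

\begin{definition}[Nondegenerate cost]
The cost is nondegenerate if every plan with $V(p)=0$ has $z_0=0$.
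\end{definition}
A plan of zero cost has zero inputs and $z_{N-\tau}=\dots=z_N=0$. Hence the cost is nondegenerate if $N\le\tau$. It is also nondegenerate if $A_d$ is invertible, since solving the recursion backwards then gives $p=0$.

\subsection{Closed-loop properties}
The only preparation needed is that a bounded invariant tube makes the terminal feedback stabilizing.

\begin{lemma}[Terminal dynamics]\label{lem:stable}
Under Assumptions~\ref{as:lift} and~\ref{as:design}, every solution of $z_{i+1}=Fz_i+F_dz_{i-\tau}$ tends to zero.
\end{lemma}
\textbf{Proof.} We first check that $F$ and $F_d$ map into $E=\operatorname{span}\bar{\mathcal W}$, which is trivial if $\bar{\mathcal W}$ has an interior point. Let $q\perp E$, and for $\zeta=(x,y,u)\in\mathcal X^2\times\mathcal U$ put $h(\zeta)=q^\top(A\Psi(x)+A_d\Psi(y)+Bu)$. By~\eqref{eq:residual}, $h(\zeta)=q^\top\Psi(f(\zeta)+w_o)$ for every $w_o\in\mathcal W_o$. For $\zeta'$ near $\zeta$, the choice $w_o=f(\zeta')-f(\zeta)$ gives $h(\zeta)=h(\zeta')$. Thus $h$ is locally constant on a convex set, so $h\equiv h(0)=0$. By Assumption~\ref{as:lift}, $q^\top$ annihilates $A$, $A_d$ and $B$, hence also $F$ and $F_d$.

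Now put $\mathcal D=\mathcal Z_s\oplus(-\mathcal Z_s)$, $\mathcal G=F\mathcal D\oplus F_d\mathcal D$ and $\Delta=\bar{\mathcal W}\oplus(-\bar{\mathcal W})$. By~\eqref{eq:rpi}, $\mathcal G\oplus\Delta\subseteq\mathcal D$. Since $\Delta$ is a neighborhood of the origin in $E$ and $\mathcal G\subseteq E$ is bounded, $\varepsilon\mathcal G\subseteq\Delta$ for some $\varepsilon>0$. Hence $\mathcal G\subseteq\theta\mathcal D$ with $\theta=1/(1+\varepsilon)$. A solution enters $E$ after one step and $\Delta\subseteq\mathcal D$, so $\tau+1$ consecutive values lie in some $c\mathcal D$. The next $\tau+1$ values then lie in $\theta c\mathcal D$, and so on. \hfill$\blacksquare$

\begin{theorem}[Closed-loop properties]\label{thm:main}
Let Assumptions~\ref{as:lift} and~\ref{as:design} hold and let $\mathcal P_0\neq\varnothing$. For system~\eqref{eq:model} with input~\eqref{eq:input}, any $\bar w_k\in\bar{\mathcal W}$, $v_k\in\mathcal V$, and any choice of minimizers:
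\begin{enumerate}[(i)]
\item $\mathcal P_k\ne\varnothing$ for all $k\ge0$;
\item $V_k^*$, $\hat x_k$ and $\hat u_k$ tend to zero, and so does $\hat s_k$ if the cost is nondegenerate;
\item $x_k\to\mathcal Z_x$ and $u_k\to\mathcal Z_u$, and $s_k\to\mathcal Z_s$ if the cost is nondegenerate.
\end{enumerate}
In each case the convergence is exponential.
\end{theorem}
\textbf{Proof.} Claim (i): The shift preserves~\eqref{eq:con-a}. For $Tp_k$ at time $k+1$, the only new condition in~\eqref{eq:con-b} is
\[
s_{k+1}-z_1=F(s_k-z_0)+F_d(s_{k-\tau}-z_{-\tau})+\bar w_k\in\mathcal Z_s,
\]
which holds by~\eqref{eq:rpi}. So $Tp_k\in\mathcal P_{k+1}$.

Claim (ii): The cost is a positive semidefinite quadratic form, which we write as $V(p)=\langle p,p\rangle_V=\|p\|_V^2$. Inequality~\eqref{eq:lmi} with $(a,b)=(z_N,z_{N-\tau})$ gives $\|Tp\|_V\le\|p\|_V$. Thus $T$ acts on the finite-dimensional normed space of plans modulo $\{V=0\}$. Its powers tend to zero by Lemma~\ref{lem:stable}, so there is $L\ge1$ with $\|T^Lp\|_V\le\frac12\|p\|_V$ for all $p$.

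Let $d_k=p_{k+1}-Tp_k$. Since $p_{k+1}$ minimizes $V$ on a convex set containing $Tp_k$, we have $\langle p_{k+1},d_k\rangle_V\le0$. Expanding $V(p_{k+1}-d_k)$ gives the Pythagorean inequality
\begin{equation}\label{eq:pyth}
V_{k+1}^*+\|d_k\|_V^2\le V(Tp_k)\le V_k^*.
\end{equation}
Iterating $p_{k+1}=Tp_k+d_k$ and using Cauchy--Schwarz,
\begin{align*}
V_{k+L}^*&\le\Big(\tfrac12\|p_k\|_V+\sum_{j=k}^{k+L-1}\|d_j\|_V\Big)^2\\
&\le\tfrac12V_k^*+2L\,(V_k^*-V_{k+L}^*).
\end{align*}
Therefore
\begin{equation}\label{eq:rate}
V_{k+L}^*\le\frac{4L+1}{4L+2}\,V_k^*,
\end{equation}
and $V_k^*\to0$ exponentially. A linear function of $p$ that vanishes on $\{V=0\}$ is bounded by a multiple of $\|p\|_V$. This applies to $Cz_0$ and $\nu_0$, and to $z_0$ if the cost is nondegenerate.

Claim (iii): By~\eqref{eq:model}, \eqref{eq:con-b} and~\eqref{eq:input}, $x_k-\hat x_k\in\mathcal Z_x$, $u_k-\hat u_k\in\mathcal Z_u$ and $s_k-\hat s_k\in\mathcal Z_s$. Now apply (ii). \hfill$\blacksquare$

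\begin{remark}
The integer $L$ depends only on $T$ and $V$. So~\eqref{eq:rate} holds on the whole feasible region, with a rate independent of the constraint sets and the disturbances.
\end{remark}

\section{Necessity of the corrections}\label{sec:corrections}
The conclusions of Theorem~\ref{thm:main} differ from those of \cite[Theorem~1]{source} in the nondegeneracy condition and in the set $\mathcal Z_u$. This section shows that the original statement fails on both points. Nothing here is used in the proof above.

\subsection{Degenerate costs}
We use Hoffman's bound~\cite{hoffman}. For matrices $G,H$ there is a constant $c$ with the following property: for all $g,h$ such that $\{p\mid Gp\le g,\ Hp=h\}$ is nonempty, every $p'$ with $Gp'\le g$ lies within distance $c\|Hp'-h\|$ of this set.

\begin{proposition}[Choice of minimizers]\label{prop:ties}
Let Assumptions~\ref{as:lift} and~\ref{as:design} hold.
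\begin{enumerate}[(i)]
\item Suppose that the cost is degenerate and the origin is interior to $\mathcal Z_s$ and $\mathcal S$. Then, for the zero initial history and suitable disturbances and minimizers, $\hat s_k$ is a nonzero constant.
\item Suppose that $\mathcal Z_s$, $\mathcal S$, $\hat{\mathcal U}$, $\mathcal S_f$ are polyhedra, $\mathcal P_0\ne\varnothing$, and $p_{k+1}$ is always the minimizer nearest to $Tp_k$ in the Euclidean norm of the decision variables. Then $\hat s_k\to0$ and $s_k\to\mathcal Z_s$, even if the cost is degenerate.
\end{enumerate}
\end{proposition}
\textbf{Proof.} Claim (i): Take $p$ with $V(p)=0$ and $z_0\ne0$. Lemma~\ref{lem:stable} and~\eqref{eq:terminal} give $0\in\mathcal S_f$ and $0\in\hat{\mathcal U}$. So for small $\varepsilon>0$ the plan $\varepsilon p$ is feasible, and hence optimal, for the zero history. It produces the input $u=-\varepsilon(Kz_0+K_dz_{-\tau})$. For small $\varepsilon$ we have $u\in\mathcal U$ and $w_o=-f(0,0,u)\in\mathcal W_o$. This disturbance keeps~\eqref{eq:plant} at the origin, so $p_k=\varepsilon p$ may be chosen for all $k$.

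Claim (ii): Write $V(p)=\|Hp\|^2$ and $\mathcal P_k=\{p\mid Gp\le g_k\}$, with $G$ independent of $k$. Every $p\in\mathcal P_{k+1}$ with $Hp=Hp_{k+1}$ is a minimizer. Hoffman's bound at $p'=Tp_k$ gives $\|d_k\|\le c\|d_k\|_V$, which tends to zero by~\eqref{eq:pyth}. Since $p_{k+1}=Tp_k+d_k$ and $T$ is Schur stable by Lemma~\ref{lem:stable}, $p_k\to0$. Both limits follow. \hfill$\blacksquare$

The next two examples satisfy all the hypotheses of~\cite{source}, with its choices of $\mathcal S$ and $\hat{\mathcal U}$. Both have $F=F_d=0$, $\mathcal Z_s=\bar{\mathcal W}$ and $\mathcal V=\{0\}$, so they do not depend on how the invariance conditions are read.

\subsection{The limit set of the input}
Let $x^+=x-x_{-1}+u+w_o$ be scalar, with $\Psi(x)=x$, $A=B=C=K_d=1$ and $A_d=K=-1$. Take $\mathcal X=\mathcal U=[-4,4]$ and $\mathcal W_o=\mathcal Z_s=\mathcal S_f=[-1,1]$. For $Q=R=1$, $P=5$, $S=2$, the left side of~\eqref{eq:lmi} is $-(a+b)^2$.

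Start from $x_{-1}=-1$, $x_0=1$, with $w_{o,k}=(-1)^{k+1}$. The zero plan is feasible at every step, and it is the only minimizer because $A_d$ is invertible. Thus $x_k=(-1)^k$ and $u_k=-2(-1)^k$. The input approaches neither the set $K\mathcal Z_s=[-1,1]$ in the statement of \cite[Theorem~1]{source} nor the set $(K+K_d)\mathcal Z_s=\{0\}$ in its proof. It alternates between the endpoints of $\mathcal Z_u=[-2,2]$.

\subsection{Failure for every choice of minimizers}
Identify $\mathbb R^2$ with $\mathbb C$, let $\mathbb D$ be the closed unit disc, and put $\omega=e^{\mathrm i\pi/4}$. Consider $x^+=\omega x+u+w_o$ with $\mathcal X=\mathcal U=3\mathbb D$ and $\mathcal W_o=\operatorname{conv}\{\pm1,\pm\mathrm i\}$. Let $\Psi(x)=(x,\psi(x))$, where $\psi(x)=|x|^2/(1+|x|^2)$. Take $\tau=1$, $N=2$, $A_d=0$, $K_d=0$, and
\begin{gather*}
A(x,t)=(\omega x,0),\qquad Bu=(u,0),\\
C(x,t)=x,\qquad K(x,t)=-\omega x,\\
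\mathcal Z_s=\bar{\mathcal W}=\operatorname{conv}\big((\mathbb D\times\{0\})\cup(\mathcal W_o\times\{1\})\big).
\end{gather*}
The residuals $(w_o,\psi(x^+))$ lie in $\mathcal W_o\times[0,1]\subseteq\bar{\mathcal W}$. Assumption~\ref{as:design} holds with $\mathcal S=2\mathbb D\times\mathbb R$, $\hat{\mathcal U}=2\mathbb D$, $\mathcal S_f=\mathbb D\times[-1,1]$, identity weights $Q,R,S$, and $P=3I$.

Writing $y_i=Cz_i$, the cost is
\[
|y_0|^2+|y_1-\omega y_0|^2+2|y_1|^2+|y_2-\omega y_1|^2+3|y_2|^2 .
\]
For fixed $y_0$ its minimum is $\frac{26}{15}|y_0|^2$, attained only at $y_1=\frac4{15}\omega y_0$, $y_2=\frac14\omega y_1$. These states and the corresponding inputs satisfy~\eqref{eq:con-a} if $|y_0|\le1$.

Let $\Omega=\{x\mid 1<|x|\le2,\ 0<\arg x\le\pi/4\}$ and suppose $x_{k-1},x_k\in\Omega$. The choice $z_{-1}=s_{k-1}$ is admissible, and the constraint on $z_0$ can be met exactly when $y_0\in2\mathbb D$ and $x_k-y_0\in\mathbb D$. So every minimizer has $\hat x_k=x_k-x_k/|x_k|$. The point $x_k/|x_k|$ is extreme in $\mathbb D$ and is not in $\mathcal W_o$, so the only point of $\mathcal Z_s$ above it has last coordinate zero. Hence the last coordinate of $\hat s_k$ is $\psi(x_k)>\frac12$.

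With $w_o=1$ we get $x_{k+1}=1+\frac4{15}\omega\hat x_k$. The second term has modulus in $(0,\frac4{15}]$ and argument in $(\frac\pi4,\frac\pi2]$, so $x_{k+1}\in\Omega$. Starting from $x_{-1},x_0\in\Omega$, we therefore have $\|\hat s_k\|>\frac12$ for all $k$, whichever minimizers are used.

\section{Conclusions}\label{sec:con}
With a fixed convex invariant tube and a convex invariant terminal set, the convergence of robust Koopman MPC follows from the stability of the shift and the Pythagorean inequality. The argument gives an exponential rate on the whole feasible region. It recovers the conclusions of \cite[Theorem~1]{source} with the input limit set corrected to $K\mathcal Z_s\oplus K_d\mathcal Z_s$. The claims on the lifted states hold for a nondegenerate cost, or for polyhedral constraints with a tie-breaking rule, and the claim $\hat s_k\to0$ is false without some such condition.

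\end{document}
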